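# Sharp minimal displacement bounds for Lipschitz mappings with an additive error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-mappings $S$ of a convex set of diameter at most $D$ that satisfy $\|Sx-Sy\|\le k\|x-y\|+\delta$, where $0<\delta\le D$, are studied by means of viscosity iterations. The largest possible value of $\inf\|x-Sx\|$ over all normed spaces is determined for every $k>0$. It equals $\delta(1+\ln(D/\delta))$ for $k=1$, and $(\delta/k)\ln(1/(1-k))$ for $k<1$ and unrestricted diameter. This gives the exact worst-case accuracy, over all normed spaces, of Mann-type methods with bounded evaluation errors. In infinite-dimensional Hilbert spaces, the first value becomes $(\frac12+o(1))\delta\sqrt{\ln(D/\delta)}$ as $D/\delta\to\infty$, and the second becomes exactly $\delta\sqrt{\operatorname{artanh}(k)/(2k)}$. The exact value for Hölder mappings in these spaces, and the order of growth for $k=1$ in $L_p[0,1]$, $1<p<\infty$, are also obtained.

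*Keywords:* minimal displacement, nonexpansive mapping, computational error, viscosity iteration, optimal transport.

## 1. Introduction and Preliminaries

Resolvents and other nonexpansive mappings are seldom evaluated exactly, so convergence theorems usually allow for errors. In [1], a viscosity method is proposed for finding a fixed point of a strict pseudocontraction that is also a zero of a sum of two monotone operators. Strong convergence is asserted there for errors that merely tend to zero. The proof uses their summability, and some such condition is needed. In the notation of [1], take $C=\mathbb R$, $A=B=f=0$, $S=I$, $\alpha_{n,2}=\alpha_{n,3}=1/(n+2)$, $z_n=x_n+1/n$ and $x_1=1$. Then $x_n=1$ for all $n$, while the asserted limit is $0$.

This leaves a basic question: how much accuracy do errors of a given size destroy, however long one iterates? In estimate (2.4) of [1], the errors appear as an additive term in a Lipschitz inequality. We take that inequality as our starting point.

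All spaces below are real, and $C$ is a nonempty convex subset of a normed space $X$. The *minimal displacement* of $S:C\to C$ is
$$\eta(S)=\inf_{x\in C}\|x-Sx\|.$$
We consider mappings, not necessarily continuous, such that
$$\|Sx-Sy\|\le k\|x-y\|+\delta,\qquad \forall x,y\in C. \tag{1.1}$$
A mapping within $\varepsilon$ of a $k$-Lipschitz mapping satisfies (1.1) with $\delta=2\varepsilon$.

If $C$ is compact, then $\eta(S)\le\delta$; see Klee [11]. If $\delta=0$, $k\ge1$ and $\operatorname{diam}C\le D$, Goebel's sharp bound [7] gives $\eta(S)\le D(1-1/k)$. For $k<1$, the mappings (1.1) are the rough contractions of Phu and Truong [15], and Picard iteration gives $\eta(S)\le\delta/(1-k)$. The analogous problem for Hölder mappings was studied by Kirk [10] and Barroso [2].

A method is said to be of *Mann type* if each point that it evaluates or outputs is a convex combination of the starting point and the values returned earlier. The coefficients may be adaptive or random. We use the following viscosity iteration, whose anchor is the mean of the earlier values:
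$$x_n=\frac1N\sum_{i=0}^{n-1}z_i+\Big(1-\frac nN\Big)z_{n-1},\qquad 1\le n\le N. \tag{1.2}$$
Here $z_0$ is the starting point and $z_n$ is the value returned at $x_n$. We write $t_n=1-(n-1)/N$.

Iteration (1.2) belongs to the dual Halpern family of Yoon, Kim, Suh and Ryu [18] and Lee, Woo and Ryu [13]. Lee [12] recently showed that, for nonexpansive mappings and suitable weights in this family, errors of size $\varepsilon$ contribute only $O(\varepsilon\ln N)$ to the residual after $N$ steps. For $k=1$, the upper bound in Theorem 2.1 is essentially his.

Our main result is the matching lower bound, which is exact for all $k$, $\delta$ and $D$. Its construction uses nested transport metrics, which Bravo and Cominetti [5] employed for iterations without errors. We then find the sharp bounds in Hilbert spaces, where the logarithm is replaced by its square root, and the order of growth in $L_p$.

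For a metric space $(\Omega,d)$, let $\mathcal P(\Omega)$ be the set of finitely supported probability measures on $\Omega$. For $x,y\in\mathcal P(\Omega)$, let $W(x,y)$ be the minimum of $\mathbb E\,d(\xi,\xi')$ over random pairs with marginals $x$ and $y$. A minimizing pair is an *optimal coupling*.

**Lemma 1.1** ([17]). *For $x,y\in\mathcal P(\Omega)$, $W(x,y)$ is the supremum of $\int f\,dx-\int f\,dy$ over all $1$-Lipschitz functions $f:\Omega\to\mathbb R$.*

**Lemma 1.2** ([16]). *Let $1<p<\infty$ and $q=\min\{p,2\}$. There is $K_p$ such that $\mathbb E\|\sum d_l\|^q\le K_p^q\sum\mathbb E\|d_l\|^q$ for every finite martingale difference sequence with values in $L_p[0,1]$.*

**Lemma 1.3** ([4]). *The closed unit ball of an infinite-dimensional normed space has a Lipschitz self-mapping with positive minimal displacement.*

The last lemma concerns words over a finite alphabet $\Sigma$. A *factor* of a word is a block of consecutive letters. Given positive weights $\nu(a)$, $a\in\Sigma$, the weight of a word is the product of the weights of its letters. The empty word $\emptyset$ has weight $1$, and the weight of a set of words is the sum of their weights. The first half of the proof is the Golod–Shafarevich count [9]. The second uses the longest-suffix device of string matching.

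**Lemma 1.4.** *Let $G$ be a finite set of nonempty words such that every sufficiently long word has a factor in $G$. Let $P$ be the set of nonempty proper prefixes of words in $G$. Then*
$$\nu(G)\ge\nu(\Sigma)-1+e^{-\nu(P)}.$$

*Proof.* Let $V$ be the finite set of words with no factor in $G$. If $w\in V$ and $a\in\Sigma$, then either $wa$ is a nonempty word in $V$, or $wa=vg$ with $v\in V$ and $g\in G$. Hence
$$\nu(V)\nu(\Sigma)\le\nu(V)-1+\nu(V)\nu(G).$$
It remains to prove that $\nu(V)\le e^{\nu(P)}$.

For $w\in V$,- let $h(w)$ be the greatest length of a word $v$ with $wv\in V$;
- let $r(w)$ be the longest suffix of $w$ that lies in $P\cup\{\emptyset\}$.

If $u$ is a proper prefix of $w$, then $h(u)>h(w)$. A factor of $wv$ that belongs to $G$ and begins in $w$ must end in $v$, so it begins within $r(w)$. Thus $wv\in V$ iff $r(w)v\in V$, which gives $h(r(w))=h(w)$. In particular, $r(w)\ne\emptyset$ when $w\neq\emptyset$.

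Removing these suffixes one after another, we write $w=r_1\cdots r_m$ with $r_i=r(r_1\cdots r_i)\in P$. Then $h(r_1)>\dots>h(r_m)$. So the $r_i$ are distinct, and the set $\{r_1,\dots,r_m\}$ determines $w$. Therefore
$$\nu(V)\le\prod_{r\in P}(1+\nu(r))\le e^{\nu(P)}.\qquad\square$$

## 2. Main results

For $k>0$ and $0<\delta\le D$, put $\beta(t)=\min\{D,\delta/(1-kt)\}$ if $kt<1$, and $\beta(t)=D$ otherwise. Define
$$\Psi(k,\delta,D)=\int_0^1\beta(t)\,dt=
\begin{cases}\dfrac\delta k\ln\dfrac1{1-k},&k\le1-\dfrac\delta D,\\[3mm]
D\Big(1-\dfrac1k\Big)+\dfrac\delta k\Big(1+\ln\dfrac D\delta\Big),&k\ge1-\dfrac\delta D.\end{cases}$$

**Theorem 2.1.** *Let $k>0$ and $0<\delta\le D$.*

(i) *Let $\operatorname{diam}C\le D$ and let $S:C\to C$ satisfy (1.1). Then (1.2), with $z_0\in C$ and $z_n=Sx_n$, gives*
$$\|x_N-Sx_N\|\le\Psi(k,\delta,D)+\frac{4D}{\sqrt N}.$$
*In particular, $\eta(S)\le\Psi(k,\delta,D)$.*

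(ii) *There are a convex set $C$ of diameter $D$ in a space $\ell_\infty(\Gamma)$ and a mapping $S:C\to C$ satisfying (1.1) such that $\eta(S)=\Psi(k,\delta,D)$.*

*Proof.* (i) Put $b_0=D$ and $b_n=\min\{D,\delta+kt_nb_{n-1}\}$. For $n\le i\le N$,
$$x_i\in\frac1N\sum_{l=0}^{n-2}z_l+t_n\operatorname{conv}\{z_{n-1},\dots,z_N\}.$$
Induction on $n$ therefore gives
$$\|x_i-x_j\|\le t_nb_{n-1},\qquad \|z_i-z_j\|\le b_n,\qquad 1\le n\le i,j\le N. \tag{2.1}$$
Since $x_N$ is the mean of $z_0,\dots,z_{N-1}$, we get $\|x_N-z_N\|\le\frac1N\sum_{n<N}b_n$.

Let $m=\lfloor\sqrt N\rfloor$. Put $\chi(t)=(kt)^m$ if $kt<1$, and $\chi(t)=0$ otherwise. As $t_n$ decreases, $m$ steps of the recursion give
$$b_{j+m-1}\le\beta(t_j)+D\chi(t_j),\qquad 1\le j\le N-m.$$
Comparing sums with integrals, and using $\int_0^1\chi\le1/(m+1)$, we obtain
$$\frac1N\sum_{n<N}b_n\le\Psi+D\Big(\frac{m+2}N+\frac1{m+1}\Big)\le\Psi+\frac{4D}{\sqrt N}. \tag{2.2}$$

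(ii) *Step 1: the mapping.* Put $\Omega_0=\{o\}$ and
$$\Omega_{n+1}=\{o\}\cup\{[x]:x\in\mathcal P(\Omega_n)\},$$
where the $[x]$ are distinct formal symbols. These sets increase. Let $\Omega$ be their union, and call the least $n$ with $s\in\Omega_n$ the *rank* of $s$. Every point in the support of $x$ has smaller rank than $[x]$.

Define, successively on the sets $\Omega_n$,
$$d(o,[x])=D,\qquad d([x],[y])=\min\{D,\delta+kW(x,y)\}\quad(x\ne y),$$
and $d(s,s)=0$. The function $r\mapsto\min\{D,\delta+kr\}$ is nondecreasing and subadditive. Hence each stage gives a metric, which by induction extends the preceding one.

Let $\Gamma$ be the set of $1$-Lipschitz functions on $\Omega$ that vanish at $o$. By Lemma 1.1, $x\mapsto(\int f\,dx)_{f\in\Gamma}$ is an affine isometry of $(\mathcal P(\Omega),W)$ onto a convex set $C\subset\ell_\infty(\Gamma)$ of diameter $D$. We identify the two sets and let $Sx$ be the unit mass at $[x]$. Then (1.1) holds, and
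$$\|x-Sx\|=\sum_s x(s)\,d(s,[x]).$$

*Step 2: encoding the couplings by words.* Fix $x\in C$, and let $n$ be the rank of $[x]$. Put $\pi([y])=y$, and let $\pi(o)$ be the unit mass at $o$. There is a finite set $E\ni[x]$ that contains the support of $\pi(s)$ for each $s\in E$.

For each tuple $(s_0,\dots,s_j)\in E^{j+1}$ with $0\le j<n$, choose a random variable $\xi_{s_0,\dots,s_j}$ with law $\pi(s_j)$. For $j\ge1$, require it to form an optimal coupling with $\xi_{s_0,\dots,s_{j-1}}$. This is achieved by drawing each variable from the appropriate conditional law given its predecessor. There are finitely many variables, so they can be defined on a finite probability space $(\Sigma,p)$ with all $p(a)>0$.

Regard $\Sigma$ as an alphabet. Define $Z$ on words of length at most $n$ by
$$Z(\emptyset)=[x],\qquad Z(wa)=\xi_{s_0,\dots,s_{|w|}}(a),$$
where $s_i$ is the value of $Z$ on the suffix of $w$ of length $i$. Appending a letter lowers the rank of $Z$ until $o$ is reached. Hence $Z(w)=o$ when $|w|=n$.

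For $w\neq\emptyset$, let $w'$ be $w$ without its first letter, and put $\gamma(w)=d(Z(w),Z(w'))$. Then
$$\|x-Sx\|=\sum_a p(a)\gamma(a). \tag{2.3}$$
For $1\le|w|<n$, the pair $(Z(wa),Z(w'a))$, as a function of $a$, is an optimal coupling of $\pi(Z(w))$ and $\pi(Z(w'))$. This has two consequences.

- If $\gamma(w)=0$ and $|w|<n$, then $\gamma(wa)=0$ for every $a$.
- If $0<\gamma(w)<D$, then neither $Z(w)$ nor $Z(w')$ is $o$. So $|w|<n$ and
$$\gamma(w)=\delta+k\sum_a p(a)\gamma(wa). \tag{2.4}$$

*Step 3: counting.* Let $R$ be the set of nonempty words all of whose nonempty prefixes, including the word itself, satisfy $0<\gamma<D$. Let
$$G=\{wa:\ w\in R\cup\{\emptyset\},\ a\in\Sigma,\ \gamma(wa)=D\},$$
and put $\nu(a)=kp(a)$. Multiply (2.4) by $\nu(w)$, sum over $w\in R$, and add $k$ times (2.3). After cancellation,
$$k\|x-Sx\|=\delta\,\nu(R)+D\,\nu(G). \tag{2.5}$$

Every word $w$ of length $n$ has a factor in $G$. Indeed, $Z(w)=o\ne Z(\emptyset)$, so some suffix $v$ of $w$ satisfies $Z(v)=o\ne Z(v')$. Then $\gamma(v)=D$, and so $\gamma$ vanishes on no nonempty prefix of $v$. The shortest prefix of $v$ on which $\gamma=D$ belongs to $G$.

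All nonempty proper prefixes of words in $G$ lie in $R$. Define $t\ge0$ by $1-kt=e^{-\nu(R)}$. Since $\nu(\Sigma)=k$, Lemma 1.4 gives $\nu(G)\ge k(1-t)_+$. By (2.5),
$$\|x-Sx\|\ge\int_0^t\frac{\delta}{1-ks}\,ds+D(1-t)_+\ge\int_0^1\beta(s)\,ds.$$
Together with (i), this proves (ii). $\square$

For $k\ge1$, letting $\delta\to0$ recovers the bound $D(1-1/k)$. For $k<1$, the bound $(\delta/k)\ln(1/(1-k))$ also holds on unbounded convex sets, because the intersection of $C$ with a large ball centred in $C$ is invariant.

Requiring $C$ to be closed does not change the supremum. To see this, precede the mapping in (ii) by a mapping $\overline C\to C$ that moves points arbitrarily little, and use the continuity of $\Psi$ in $\delta$.

Theorem 2.1 has the following consequence for computational errors.

**Corollary 2.2.** *Let $k,\varepsilon>0$ and $\Delta\ge0$. Put $D=\Delta+2\varepsilon$ and $r^*=\Psi(k,2\varepsilon,D)-\varepsilon$. For $k=1$, this is*
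$$r^*=\varepsilon+2\varepsilon\ln\Big(1+\frac{\Delta}{2\varepsilon}\Big).$$

(i) *Let $T:X\to X$ be $k$-Lipschitz with $\operatorname{diam}T(X)\le\Delta$. In (1.2), let $z_0$ be within $\varepsilon$ of a point of $T(X)$, and let $\|z_n-Tx_n\|\le\varepsilon$. Then $\|x_N-Tx_N\|\le r^*+4D/\sqrt N$.*

(ii) *There are such a mapping $T$ on a space $\ell_\infty(\Gamma)$, a starting point, and evaluations with errors at most $\varepsilon$, for which every point $x$ produced by any method of Mann type satisfies $\|x-Tx\|\ge r^*$. This holds for any number of evaluations.*

*Proof.* (i) The inequalities (2.1) hold with $\delta=2\varepsilon$. They give $\|z_n-Tx_N\|\le b_n-\varepsilon$ for $0\le n<N$. Average over $n$ and apply (2.2).

(ii) Take $C$ and $S$ from Theorem 2.1(ii) with $\delta=2\varepsilon$. Put $\rho(x,y)=\min\{k\|x-y\|,\Delta\}$, so that $\|Sx-Sy\|\le\rho(x,y)+2\varepsilon$ on $C$. Define $T$ coordinatewise by
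$$(Tx)_f=\varepsilon+\inf_{y\in C}\big((Sy)_f+\rho(x,y)\big),\qquad x\in\ell_\infty(\Gamma),\ f\in\Gamma.$$
Then $\|Tx-Ty\|\le\rho(x,y)$ everywhere, and $\|Tx-Sx\|\le\varepsilon$ on $C$. Start in $C$, and return $Sx$ whenever $Tx$ is requested. A method of Mann type stays in $C$, where $\|x-Tx\|\ge\|x-Sx\|-\varepsilon\ge r^*$. $\square$

Part (ii) makes no claim about methods that leave the convex hull.

We turn to Hilbert spaces. For a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, define
$$M(t)=\sup_{r\ge0}\Big(\omega(r)^2-\frac{r^2}{t^2}\Big),\qquad \Lambda(\omega)=\Big(\frac12\int_0^1M(t)\,dt\Big)^{1/2}.$$
The function $M$ is nonnegative and nondecreasing.

The nested averaging in the next two theorems resembles the swap-regret reductions of [6, 14]. Modifying a function according to its running integral is a familiar way to build mappings with positive minimal displacement; see [8].

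**Theorem 2.3.** *Let $H$ be a Hilbert space.*

(i) *If $C\subset H$ is bounded and convex, and $S:C\to C$ satisfies $\|Sx-Sy\|\le\omega(\|x-y\|)$ for all $x,y\in C$, then $\eta(S)\le\Lambda(\omega)$.*

(ii) *Let $H$ be infinite-dimensional. Suppose that*
$$\Phi(u):=\tfrac12\,\omega(\sqrt{2u})^2=c+\int_0^u\varphi(v)\,dv,\qquad u>0,$$
*where $c\ge0$ and $\varphi$ is positive, nonincreasing and log-convex, with $\lim_{u\to\infty}\varphi(u)<1$. Then $\Lambda(\omega)$ is the supremum of $\eta(S)$ over the mappings in (i), even if $C$ is required to be closed and $S$ continuous.*

*Proof.* (i) Let $D=\operatorname{diam}C$, and assume that $\Lambda(\omega)<\infty$. All random vectors below take finitely many values. Write $\operatorname{Cov}(x,y)=\mathbb E\langle x-\mathbb Ex,y-\mathbb Ey\rangle$ and $\operatorname{Var}x=\operatorname{Cov}(x,x)$. Applying the hypothesis to two independent copies of a random $x\in C$ gives
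$$t^2\operatorname{Var}(Sx)\le\operatorname{Var}x+\tfrac12t^2M(t). \tag{2.6}$$

Call $g$ *admissible at* $t\in[0,1]$ if the following holds. For all $w\in C$ and $\tau>0$, there is a random $x\in C$ such that $v=x-tSx-(1-t)w$ satisfies
$$\|\mathbb Ev\|\le\tau,\qquad \mathbb E\|v\|^2\le g+\tau.$$
The choice $x=w$ shows that $0$ is admissible at $0$.

Fix an integer $L\ge2$, and put $h=1/L$. Suppose that $g$ is admissible at $t\in\{0,h,\dots,1-h\}$, and put $s=t+h$. Fix $w$ and $\tau$, a positive integer $m\ge D/\tau$, and $a_0\in C$. Given $a_j\in C$, let $x_j$ be the random vector supplied for the anchor $((1-s)w+ha_j)/(1-t)\in C$, and put $a_{j+1}=\mathbb E\,Sx_j$.

Now choose $j$ uniformly and independently from $\{0,\dots,m-1\}$. Put $x=x_j$, $a=a_j$, $y=Sx$ and $v=x-ty-ha-(1-s)w$. Then
$$\|\mathbb E(v\mid j)\|\le\tau,\qquad \mathbb E\|v\|^2\le g+\tau,\qquad \|\mathbb Ey-\mathbb Ea\|=\frac{\|a_m-a_0\|}m\le\tau.$$
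The vector $v^+=x-sy-(1-s)w=v-h(y-a)$ satisfies $\|\mathbb Ev^+\|\le2\tau$. Since $a$ is a function of $j$, both $\mathbb E\langle v,\mathbb Ey-a\rangle$ and $\operatorname{Cov}(v,a)$ are $O(\tau)$. Hence
$$\mathbb E\|v^+\|^2\le g-2h\operatorname{Cov}(v,y)+h^2D^2+O(\tau). \tag{2.7}$$

For $t=0$ we have $v=0$, so $h^2D^2$ is admissible at $h$. For $t\ge h$,
$$\operatorname{Var}x=\operatorname{Var}(v+ty+ha)\le g+t^2\operatorname{Var}y+2t\operatorname{Cov}(v,y)+3thD^2+O(\tau).$$
Combining this with (2.6), we find
$$-2t\operatorname{Cov}(v,y)\le g+\tfrac12t^2M(t)+3thD^2+O(\tau).$$
As $\tau$ is arbitrary, (2.7) shows that $g^+=\frac st g+\frac12htM(t)+4h^2D^2$ is admissible at $s$. Moreover,
$$\frac{g^+}s\le\frac gt+\frac h2M(t)+\frac{4h^2D^2}s.$$
Sum these inequalities and use the monotonicity of $M$. It follows that $\Lambda(\omega)^2+4D^2(1+\ln L)/L$ is admissible at $1$. At $t=1$ we have $v=x-Sx$, so (i) follows on letting $L\to\infty$.

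(ii) We may take $H=L_2[0,1]$. Since $\frac12M(t)=c+\int_0^\infty(\varphi(u)-t^{-2})_+\,du$, integration in $t$ gives
$$\Lambda(\omega)^2=c+\int_0^\infty\big(\sqrt{\varphi(u)}-1\big)_+^2\,du<\infty. \tag{2.8}$$

First let $c=0$. For $x\ge0$ in $H$, put
$$m_x(s)=\int_0^sx^2,\qquad (Qx)(s)=x(s)\sqrt{\varphi(m_x(s))},$$
with $Qx=0$ where $m_x=0$. A change of variables gives $\|Qx\|^2=\Phi(\|x\|^2)$, where $\Phi(0)=0$.

Let $x,y\ge0$, let $r=\|x-y\|>0$, and put $q(s)=r^2/2+\int_0^sxy$. Then $(m_x+m_y)/2\le q$, with equality at $s=1$. Log-convexity and monotonicity give $\sqrt{\varphi(m_x)\varphi(m_y)}\ge\varphi(q)$. Therefore
$$\langle Qx,Qy\rangle\ge\int_0^1xy\,\varphi(q)=\Phi(q(1))-\Phi(r^2/2).$$
Concavity of $\Phi$ gives $\|Qx\|^2+\|Qy\|^2\le2\Phi(q(1))$. Hence
$$\|Qx-Qy\|^2\le2\Phi(r^2/2)=\omega(r)^2.$$
In particular, $Q$ is continuous.

Let $b=\Lambda(\omega)$, regarded as a constant function, and put $Sx=b+Qx$. For large $\rho$, we have $b+\sqrt{\Phi(\rho^2)}\le\rho$. Then $S$ maps $C=\{x\ge0:\|x\|\le\rho\}$ into itself.

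If $x=0$ or $\varphi(\|x\|^2)\ge1$, then $Sx-x\ge b$ pointwise. Otherwise, we use $Sx-x\ge x(\sqrt{\varphi(m_x)}-1)$ and (2.8) to get
$$\|Sx-x\|^2\ge\int_0^{\|x\|^2}\big(\sqrt{\varphi(u)}-1\big)_+^2\,du=b^2.$$
Thus $\eta(S)\ge\Lambda(\omega)$.

If $c>0$, apply the case just proved to $\Phi_j(u)=\Phi(u)-ce^{-ju}$. Its derivative is log-convex, being a sum of log-convex functions. Since $\Phi_j\uparrow\Phi$ on $(0,\infty)$, the corresponding functions $M_j$ increase to $M$. Monotone convergence completes the proof. $\square$

**Corollary 2.4.** *Let $H$ be an infinite-dimensional Hilbert space. Consider the supremum of $\eta(S)$ over self-mappings of convex subsets of $H$ in each of the following classes.*

(i) *For mappings satisfying (1.1) with $0<k<1$ and $\delta>0$, it equals*
$$\delta\sqrt{\frac{\operatorname{artanh}k}{2k}}.$$

(ii) *For mappings satisfying $\|Sx-Sy\|\le\|x-y\|^\alpha$ with $0<\alpha<1$, it equals*
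$$\frac{(1-\alpha)\,\alpha^{\alpha/(2-2\alpha)}}{\sqrt{2(1+\alpha)}}.$$

(iii) *For mappings satisfying (1.1) with $k=1$ on sets of diameter at most $D$, where $0<\delta\le D$, it is at most $\frac\delta2\sqrt{1+\ln(8D/\delta)}$. It equals $(\frac12+o(1))\,\delta\sqrt{\ln(D/\delta)}$ as $D/\delta\to\infty$.*

*Proof.* In (i) and (ii), intersecting with a large ball reduces the problem to bounded sets. For $\omega(r)=kr+\delta$,
$$\varphi(u)=k^2+\frac{k\delta}{\sqrt{2u}},\qquad M(t)=\frac{\delta^2}{1-k^2t^2}.$$
For $\omega(r)=r^\alpha$,
$$\varphi(u)=\alpha(2u)^{\alpha-1},\qquad M(t)=(1-\alpha)(\alpha t^2)^{\alpha/(1-\alpha)}.$$
Theorem 2.3 applies in both cases and gives the stated values.

In (iii), take $\omega(r)=\min\{D,r+\delta\}$. Then $M(t)\le\min\{\delta^2/(1-t^2),\,2D\delta\}$. Splitting the integral at $1-\delta/(4D)$ gives
$$\int_0^1M(t)\,dt\le\frac{\delta^2}2\Big(1+\ln\frac{8D}\delta\Big). \tag{2.9}$$

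For the lower bound, put $\lambda=D/\delta$ and use the examples for (i) with $k=1-(\ln\lambda)/\lambda$. The value in (i) is then $b=(\frac12+o(1))\delta\sqrt{\ln\lambda}$. These examples satisfy $\|Qx\|\le k\|x\|+\delta$, so we may take $\rho=(b+\delta)/(1-k)$. For large $\lambda$, this gives $2\rho\le D$. $\square$

The spaces $L_p$ supply the powers of the logarithm between $\frac12$ and $1$.

**Theorem 2.5.** *Let $1<p<\infty$, $q=\min\{p,2\}$ and $D\ge2\delta>0$. Consider the supremum of $\eta(S)$ over self-mappings satisfying (1.1) with $k=1$ on convex subsets of $L_p[0,1]$ of diameter at most $D$. It lies between two positive multiples of $\delta(\ln(D/\delta))^{1/q}$, with constants depending only on $p$.*

*Proof.* For the upper bound, fix $u\in C$, put $L=\lceil\log_2(D/\delta)\rceil$, and let $m$ be large. Order the indices $n\in\{0,\dots,m-1\}^L$ lexicographically, with $n_L$ the most significant digit. Define recursively
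$$x(n)=2^{-L}u+\sum_{l=1}^L2^{-l}a_l(n),\qquad y(n)=Sx(n),$$
where the $a_l$ are as follows. Let $Y_l$ be the average of $y$ over the first $l$ digits, with $Y_0=y$. If $n_l=0$, put $a_l(n)=u$. Otherwise, let $a_l(n)$ be the value of $Y_{l-1}$ at the index obtained by lowering $n_l$ by one. This uses only earlier indices.

Let $b_l$ be defined like $a_l$, but with $n_l$ always lowered modulo $m$. Choose $n$ uniformly at random, and write $\|\cdot\|_*=(\mathbb E\|\cdot\|^q)^{1/q}$. Then $\|a_l-b_l\|_*=o(1)$ as $m\to\infty$.

Fix $l$, and let a prime indicate that the first $l$ digits have been resampled independently. For $j>l$, we have $a_j'=a_j$. For $j\le l$, invariance under cyclic shifts and Jensen's inequality give $\|b_j-b_j'\|_*\le\|y-y'\|_*$. Hence
$$\|y-y'\|_*\le\delta+(1-2^{-l})\|y-y'\|_*+o(1).$$
By Jensen's inequality again, $d_l=Y_{l-1}-Y_l$ satisfies $\|d_l\|_*\le2^l\delta+o(1)$.

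The vector $b_l-Y_l$ has the same law as $d_l$. Both depend only on $n_l,\dots,n_L$ and have mean zero in $n_l$. Moreover,
$$2^{-L}u+\sum_l2^{-l}b_l-y=2^{-L}(u-Y_L)+\sum_l2^{-l}(b_l-Y_l-2d_l).$$
The terms of the last sum, taken in decreasing order of $l$, are martingale differences. Applying Lemma 1.2 and letting $m\to\infty$, we get $\eta(S)\le\delta+3K_p\delta L^{1/q}$.

For the lower bound, it suffices to work in $\ell_q$, which embeds isometrically in $L_p[0,1]$. By Lemma 1.3, its unit ball $B$ has a $K$-Lipschitz self-mapping $F$ with $\eta(F)>0$. In the $\ell_q$-sum of $L$ copies of $\ell_q$, put
$$C=\prod_{j=1}^L2^jB,\qquad (Sx)_j=(1-2^{-j})x_j+F(2^{-j}x_j).$$
Then $S(C)\subset C$, $\operatorname{diam}C\le2^{L+2}$ and $\eta(S)\ge\eta(F)L^{1/q}$.

For $x\ne y$, put $\rho_j=\|x_j-y_j\|$, $v_j=\min\{2,K2^{-j}\rho_j\}$ and $r=\|\rho+v\|_q$. By convexity of the norm,
$$\|Sx-Sy\|-\|x-y\|\le r-\|\rho\|_q\le\sum_jv_j\Big(\frac{\rho_j+v_j}r\Big)^{q-1}\le\sum_{2^j\le r}2\Big(\frac{2^{j+2}}r\Big)^{q-1}+\sum_{2^j>r}\frac{Kr}{2^j}.$$
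The right side is bounded by a constant $K'\ge4$ that depends only on $q$. Take $L=\lfloor\log_2(D/\delta)\rfloor$ and rescale by $\delta/K'$. $\square$

We close with the problem of [1]. Let $C$ be a closed convex subset of a Hilbert space $H$, and consider the following operators.

- $A:C\to H$ is $\xi$-inverse-strongly monotone.
- $B$ is maximal monotone, with domain in $C$.
- $U:C\to C$ is a $\kappa$-strict pseudocontraction.

Assume that some fixed point of $U$ is a zero of $A+B$. For $0<\lambda\le2\xi$, the mapping
$$T=\tfrac12\big(\kappa I+(1-\kappa)U\big)+\tfrac12(I+\lambda B)^{-1}(I-\lambda A)$$
is a nonexpansive self-mapping of $C$, and its fixed points are exactly the common solutions; see [1, 3].

**Theorem 2.6.** *In this setting, let $\operatorname{diam}C\le D$ and $0<\varepsilon\le D$. In (1.2), let all $z_n$ lie in $C$, with $\|z_n-Tx_n\|\le\varepsilon$ for $n\geq1$. Then*
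$$\|x_N-Tx_N\|^2\le\frac{\varepsilon^2}2\Big(1+\ln\frac{8D}\varepsilon\Big)+\frac{2D^2}N.$$

*Proof.* As in [18], we compare each iterate with the last one. Let $\mu_n$ be the mean of $z_{n-1},\dots,z_{N-1}$, and put $V_n=\sum_{i=n-1}^{N-1}\|z_i-\mu_n\|^2$. For $1\le n<N$,
$$x_n-x_N=t_n(z_{n-1}-\mu_n),\qquad V_n-V_{n+1}=\frac{t_n}{t_{n+1}}\|z_{n-1}-\mu_n\|^2.$$
Since $\mu_1=x_N$ and $V_N=0$, every $y\in H$ satisfies
$$N\|x_N-y\|^2=\|z_0-y\|^2+\sum_{n=1}^{N-1}\Big(\|z_n-y\|^2-\frac{\|x_n-x_N\|^2}{t_nt_{n+1}}\Big).$$
Take $y=Tx_N$ and $\omega(r)=\min\{D,r+\varepsilon\}$. The first term and the term with $n=1$ are each at most $D^2$. The term with index $n\ge2$ is at most $M(t_n)$, and these terms add up to at most $N\int_0^1M$. Now apply (2.9) with $\delta=\varepsilon$. $\square$

Thus the residual tends to zero whenever $N\to\infty$ and $\varepsilon\to0$, with no relation between the two. We do not claim that Theorem 2.6 is optimal for evaluation errors, since the Hilbert space lower bound in Corollary 2.4(iii) concerns the larger class (1.1).

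## References

[1] The source article, on a viscosity method for fixed points of strict pseudocontractions and zero points of the sum of two monotone operators (2016). Its authors and title were not given in the copy consulted.

[2] C. S. Barroso, Hölder-contractive mappings, nonlinear extension problem and fixed point free results, J. Math. Anal. Appl. 528 (2023), 127521.

[3] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983), 439–445.

[5] M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018), 163–188.

[6] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, From external to swap regret 2.0: an efficient reduction for large action spaces, Proc. STOC, 2024.

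[7] K. Goebel, On the minimal displacement of points under Lipschitzian mappings, Pacific J. Math. 45 (1973), 151–163.

[8] K. Goebel, W. A. Kirk, Topics in Metric Fixed Point Theory, Cambridge Univ. Press, 1990.

[9] E. S. Golod, I. R. Shafarevich, On the class field tower, Izv. Akad. Nauk SSSR Ser. Mat. 28 (1964), 261–272.

[10] W. A. Kirk, Hölder continuity and minimal displacement, Numer. Funct. Anal. Optim. 19 (1998), 71–79.

[11] V. Klee, Stability of the fixed-point property, Colloq. Math. 8 (1961), 43–46.

[12] J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484 (2026).

[13] J. Lee, S. Woo, E. K. Ryu, M-duality in fixed-point problems for general normed spaces, arXiv:2609.08151 (2026).

[14] B. Peng, A. Rubinstein, Fast swap regret minimization and applications to approximate correlated equilibria, Proc. STOC, 2024.

[15] H. X. Phu, T. V. Truong, Invariant property of roughly contractive mappings, Vietnam J. Math. 28 (2000), 275–290.

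[16] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975), 326–350.

[17] C. Villani, Topics in Optimal Transportation, Amer. Math. Soc., 2003.

[18] T. Yoon, J. Kim, J. J. Suh, E. K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, Proc. ICML, 2024.
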